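\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Separate Adaptive Posterior Rates for the Mean and the Variance in Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian regression on $[0,1]^d$ with an $\alpha$-smooth mean function and a $\gamma$-smooth variance function. We construct one explicit prior, depending on neither $\alpha$ nor $\gamma$, under which each function is recovered at its own rate. For all $\alpha,\gamma>0$ and all $d$, the posterior of the mean contracts at the minimax rate $n^{-\alpha/(2\alpha+d)}$, with no logarithmic factor. For $d\le2$, the posterior of the variance contracts at the rate $n^{-\gamma/(2\gamma+d)}+n^{-2\alpha/d}(\log n)^q$. Apart from the logarithm in the second term, this is the minimax rate on a regular grid. For $d\ge3$ the same holds outside a bounded interval of values of $\alpha$, and inside that interval the effect of the mean is still polynomially smaller than its squared estimation error. Deterministic and random covariates are both covered.
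\end{abstract}

\section{Introduction}

A posterior distribution contracts at the rate $\rho_n$ if, for a large constant $M$, its mass outside the ball of radius $M\rho_n$ around the true parameter tends to zero in probability. The general theory of such rates \cite{GGV,GV} is built on prior mass and tests, and its conclusions are in distances of Hellinger type. When a model has two unknown functions, such a distance adds their errors. Both functions are then assigned the rate of the harder one.

Heteroscedastic regression is a basic example. Write $\rho_n(s)=n^{-s/(2s+d)}$, and let the mean and the variance have smoothness $\alpha$ and $\gamma$. For $\alpha,\gamma\ge1/2$ and the rescaled Gaussian priors of \cite{VZ}, Hu \cite[Theorem 2]{Hu} gave the Hellinger rate
\begin{equation}\label{hu}
\max_{s\in\{\alpha,\gamma\}}\rho_n(s)(\log n)^{(d+1)s/(2s+d)},
\end{equation}
and asked whether the logarithm is needed when the smoothness is unknown. For a single unknown function, Gao and Zhou \cite{GZ} and Xie, Jin and Xu \cite{XJX} removed the logarithm with block priors. De Jonge and van Zanten \cite{JZ} combined an adaptive rate for the mean with efficient estimation of a constant variance. Jeong and Ghosal \cite{JG} treated a nonparametric variance together with a sparse linear mean. Finocchio and Schmidt-Hieber \cite{FS} showed how strongly the prior on the means can bias the posterior of a variance.

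The frequentist theory says more. Smoothing the squared residuals of a rate-optimal estimator of the mean gives the rate $\rho_n(\gamma)\vee\rho_n(\alpha)^2$ for the variance; see Hall and Carroll \cite{HC} for $d=1$. This rate is not optimal. Wang, Brown, Cai and Levine \cite{WBCL} for $d=1$, and Cai, Levine and Wang \cite{CLW} for general $d$, proved that the minimax rate on a regular grid is
\begin{equation}\label{minimax}
\rho_n(\gamma)\vee n^{-2\alpha/d}.
\end{equation}
See \cite{CW} for adaptation and \cite{SGWH} for random covariates. The estimators that attain \eqref{minimax} use differences of neighbouring responses. In effect, they fit the mean by a very noisy estimator that has little bias. A frequentist can use a second estimator for the mean itself. A posterior has only one mean function, so it is not clear that it can be optimal for both functions, least of all when $\alpha$ and $\gamma$ are unknown.

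In this paper we show that it can. Under a single prior, for all $\alpha,\gamma>0$, the mean is recovered at the rate $\rho_n(\alpha)$ and the variance at the rate
\begin{equation}\label{rate}
\bar\rho_n=\rho_n(\gamma)+(\log n)^q\big\{n^{-2\alpha/d}+\rho_n(\alpha)^{2+2\kappa}\big\},\qquad \kappa=\min\{1/2,1/d\}.
\end{equation}
The last term can be dropped unless $d\ge3$ and $1/2<\alpha<d^2/(2d+4)$. For instance, take $d=2$, $\alpha=1/2$ and $\gamma=4$. For the variance, \eqref{hu} gives $n^{-1/6}$ up to a logarithm, the residual bound gives $n^{-1/3}$, and \eqref{rate} gives the minimax rate $n^{-2/5}$. We know of no earlier prior that adapts to both smoothness levels, is optimal for the mean, and improves on the residual bound for the variance.

The main device is to add to the mean a Gaussian perturbation whose local variance tracks the part of the mean that has not been fitted. This local variance is a sum of nonnegative step functions, one for each resolution level.

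Section 2 specifies the model, and Section 3 gives the prior and the results. Section 4 contains the proofs, and Section 5 discusses what remains open. The lemmas are proved in the appendices.

\section{The model}

We observe
\[
y_i=\eta(x_i)+V^{1/2}(x_i)Z_i,\qquad i=1,\dots,n,
\]
where the $Z_i$ are independent standard normal variables and the $x_i$ are distinct points of $[0,1]^d$. Random covariates are handled by conditioning on them. The true functions are $\eta_0$ and $V_0$, and $E_0$ denotes expectation under them. Let $C^s$ be the usual H\"older space on $[0,1]^d$, and put
\[
\Theta(\alpha,\gamma,H,L)=\{(\eta,V):\|\eta\|_{C^\alpha}\le H,\ \|V\|_{C^\gamma}\le H,\ 1/L\le V\le L\}.
\]
Our prior depends on $n$, the covariates and $L$. It does not depend on the responses, or on $\alpha$, $\gamma$ or $H$. Corollary \ref{c3} treats unknown $L$.

\section{The main results}

Write $\ip fg=\sum_if(x_i)g(x_i)$ and $|f|^2=\ip ff$. A subscript $I$ restricts these sums to $x_i\in I$, and $n_I$ is the number of such points. The loss $\|f\|$ may be either the empirical norm $n^{-1/2}|f|$ or the norm of $L_2[0,1]^d$.

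\subsection{Piecewise polynomials}

Let $\cC_\ell$ be the partition of $[0,1]^d$ into $N_\ell=2^{\ell d}$ dyadic cubes, called the cubes of level $\ell$. Put
\[
\nu_\ell=n/N_\ell,\qquad r=\lceil\log n\rceil,\qquad D=(r+1)^d,\qquad \Lambda=(\log n)^{20d}.
\]
Let $J$ be the largest level with $\nu_J\ge\Lambda^{20d}$. From now on, a cube is a dyadic cube of level at most $J$. Let $\PP$ be the $D$-dimensional space of polynomials of degree at most $r$ in each variable. Our condition on the covariates is
\begin{equation}\label{design}
H^{-1}n\int_Ig^2\le|g|_I^2\le Hn\int_Ig^2\qquad\text{for all cubes $I$ and all $g\in\PP$.}
\end{equation}
For large $n$ it holds for the regular grid. It also holds, with probability tending to one, for an i.i.d.\ sample from a density bounded away from zero and infinity (Appendix A).

Let $S_\ell$ be the space of functions that agree with a member of $\PP$ on each cube of level $\ell$. By \eqref{design}, we may regard $S_\ell$ as a subspace of $\mathbb R^n$. Let $P_\ell$ be the orthogonal projection on it, and put $Q=\mathrm{Id}-P_J$. For $I,B\in\cC_\ell$ put
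\[
P_I=1_IP_\ell,\qquad \Delta_B=1_B(P_{\ell+1}-P_\ell)\quad(\ell<J).
\]
The $\Delta_B$ are mutually orthogonal projections of rank less than $2^dD$. They are discrete versions of the multiwavelet projections of Alpert \cite{Al}.

We also need a copy of $\Delta_B$ with its diagonal removed. Let $\mu_B\in\mathbb R^n$ solve $\sum_kQ_{ik}^2\mu_{B,k}=(\Delta_B)_{ii}$, $i\le n$, and put
\[
M_B=Q\,\diag(\mu_B)\,Q,\qquad A_B=\Delta_B-M_B.
\]
Then $A_B$ has zero diagonal.

\subsection{The prior}

A \emph{tree function} $f$ consists of a partition of $[0,1]^d$ into cubes, called cells, and a member of $\PP$ on each cell whose monomial coefficients lie in $n^{-10}\mathbb Z$. A cube is \emph{split} if it strictly contains a cell, and $s(f)$ is the number of split cubes.

Fix an orthonormal basis of each $S_\ell$, chosen cube by cube. Let $\cF$ be the finite set of triples $f=(\ell(f),f^0,f^1)$ such that $\ell(f)\le J$, the function $f^0$ is an integer combination of the basis of $S_{\ell(f)}$, and $f^1$ is a tree function, with $\|f^0\|_\infty\le n$ and $\|f^0+f^1\|_\infty\le n$. We also write $f$ for the function $f^0+f^1$, and $s(f)$ for $s(f^1)$.

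A \emph{configuration} is a list $\omega=(\theta,v,u_0,\dots,u_{J-1})$ with the following properties.
\begin{itemize}
\item Both $\theta$ and $v$ belong to $\cF$.
\item Each $u_\ell$ is a tree function with cells of level at most $\ell$. It is constant on each cell, and $0\le u_\ell\le\Lambda^4/\nu_\ell$.
\item With $u=\sum_\ell u_\ell$, the function $W=v+u$ takes values in $[1/(2L),2L]$.
\end{itemize}
Let $\tau=AD$, where $A=A(d,L)$ is a sufficiently large constant. Let $s_+(u_\ell)$ be the number of cells on which $u_\ell>0$. Define
\begin{gather*}
\pen_1(\theta)=\tau N_{\ell(\theta)}+\Lambda^2s(\theta),\qquad \pen_2(v)=\tau N_{\ell(v)}+\Lambda^4s(v),\\
\pen_3(u)=\sum_{\ell<J}\big\{\Lambda^{-8}\nu_\ell^{2\kappa}s(u_\ell)+\Lambda^5s_+(u_\ell)\big\}.
\end{gather*}
Call $B$ \emph{active} if $\Delta_B\theta\ne0$. Put $\tau_B=\tau$ if $B$ is active, and $\tau_B=0$ otherwise. For $y\in\mathbb R^n$ put
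\[
R=y-\theta,\qquad z=\sum_B\frac{\tau_B}{n_B}1_B,\qquad T_B=R^\top A_BR+\tau_B,\qquad\lambda_\ell=\Lambda^{-5}\nu_\ell,
\]
and define
\begin{equation}\label{Phi}
\begin{split}
\Phi(\omega;y)={}&-\frac12\sum_i\Big\{\log W(x_i)+\frac{R_i^2+z(x_i)}{W(x_i)}\Big\}\\
&+\sum_{\ell<J}\lambda_\ell\sum_{B\in\cC_\ell}\Big\{u_\ell(B)T_B-\frac{n_Bu_\ell(B)^2}2\Big\}\\
&-\pen_1(\theta)-\pen_2(v)-\pen_3(u).
\end{split}
\end{equation}
The first line is a Gaussian log likelihood. The term $z$ in it is a generous correction for fitted degrees of freedom, in the spirit of restricted likelihood \cite{PT}. The second line draws $u_\ell$ towards the residual energy at level $\ell$.

As a function of $y$, we have $\Phi(\omega;y)=\Phi(\omega;\theta)-\frac12R^\top\Omega R$, where
\[
\Omega=\diag(1/W)-2\sum_Bt_BA_B,\qquad t_B=\lambda_\ell u_\ell(B)\in[0,1/\Lambda]\quad(B\in\cC_\ell).
\]
The prior $\Pi_n$ is defined in two steps.
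\begin{enumerate}
\item Draw $\omega$ with probability proportional to $e^{\Phi(\omega;\theta)}(\det\Omega)^{-1/2}$.
\item Draw $\xi\sim N_n(0,\Omega^{-1}-\diag(v))$, and set $\eta=\theta+\xi$ and $V=v$.
\end{enumerate}
To make $\xi$ a function, divide each $I\in\cC_J$ into $n_I$ sets of equal volume, each containing one design point, and let $\xi$ be constant on these sets. Lemma \ref{l1} shows that the construction is valid for large $n$ under \eqref{design}. When it is not valid, $\Pi_n$ may be chosen arbitrarily.

\subsection{Rates of contraction}

\begin{theorem}\label{main}
Fix $d\ge1$ and $L\ge2$. There is $q=q(d)$ with the following property. For every $H\ge2$ there is $M$ such that, with $\bar\rho_n$ as in \eqref{rate},
\[
E_0\,\Pi_n\big(\|\eta-\eta_0\|>M\rho_n(\alpha)\ \text{ or }\ \|V-V_0\|>M\bar\rho_n\ \big|\ y\big)\to0.
\]
The convergence is uniform over $\alpha,\gamma\in[1/H,H]$, over $(\eta_0,V_0)\in\Theta(\alpha,\gamma,H,L)$, and over designs satisfying \eqref{design}.
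\end{theorem}

\begin{corollary}\label{c1}
Suppose that $d\le2$, or $\alpha\le1/2$, or $\alpha\ge d^2/(2d+4)$. Then the posterior of $V$ contracts at the rate $\rho_n(\gamma)+n^{-2\alpha/d}(\log n)^q$. If also $2\alpha/d>\gamma/(2\gamma+d)$, then the rates for $\eta$ and $V$ are exactly $\rho_n(\alpha)$ and $\rho_n(\gamma)$.
\end{corollary}

In the last case, each function is recovered as fast as if the other one were known. The next two corollaries concern the question in \cite{Hu} about the logarithm.

\begin{corollary}\label{c2}
For all $d\ge1$ and $\alpha,\gamma>0$, the posterior contracts at the rate $\rho_n(\alpha\wedge\gamma)$ in the root average squared Hellinger distance. The average may be taken over the design points or with respect to any bounded density.
\end{corollary}

\begin{corollary}\label{c3}
For every sequence $M_n\to\infty$ there is a sequence $L_n\to\infty$ such that the prior built with $L_n$ satisfies Theorem \ref{main} for all $H$ and all $L$, with $M_n$ in place of $M$.
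\end{corollary}

\section{The proofs for the main results}

We begin with notation and six lemmas. Throughout, $n$ is large and all estimates are uniform in the sense of Theorem \ref{main}. Constants $C$ may depend on $d,L,H$, while constants $c,c_0>0$ depend only on $L$. We write $x\lessapprox x'$ if $x\le\Lambda^{C_0}x'$ for an absolute constant $C_0$, which may change from line to line. We often use that $J\le\log_2n$, that $D\log^3n=o(\Lambda^{1/4})$ and that $\nu_\ell^{2\kappa}\ge\Lambda^{20}$.

We need three classical facts about a cube $I\in\cC_\ell$. For $g\in\PP$,
\begin{equation}\label{poly}
\sup_I|g|\le CD\nu_\ell^{-1/2}|g|_I,\qquad \sup_I|\nabla g|\le Cr^22^\ell\sup_I|g|.
\end{equation}
The first bound follows from the Legendre expansion and \eqref{design}. The second is Markov's inequality. Jackson's theorem \cite{Ti} gives, for $s\in[1/H,H]$,
\begin{equation}\label{jackson}
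\inf_{g\in\PP}\sup_I|f-g|\le C\|f\|_{C^s}(DN_\ell)^{-s/d}.
\end{equation}

Put $m=n\rho_n(\alpha)^2$, $k=n\rho_n(\gamma)^2$ and $\sigma=\min\{\alpha,\gamma,d/2\}$. Let $\ell_*$ be the first level with $N_{\ell_*}\ge n\rho_n(\sigma)^2$, and put
\[
\delta=\nu_{\ell_*}^{-1/2},\qquad b=\max_i|(Q\eta_0)_i|,\qquad\beta=b^2+n^{-2\alpha/d}+\delta^{2+2\kappa}.
\]
Then $N_{\ell_*}^{-\sigma/d}\le\delta\le C\rho_n(\sigma)$. By \eqref{poly} and \eqref{jackson}, $b\le CDN_J^{-\alpha/d}$, and so $b\le\delta$ and $Jnb^2\le m$.

Apply \eqref{jackson} to $\eta_0$ at the first level with $DN_\ell\ge m$, and to $V_0$ at the first level with $DN_\ell\ge k$. Rounding the coordinates to integers gives $\theta^*,v^*\in\cF$, with zero tree parts and levels at most $\ell_*$, such that
\begin{equation}\label{star}
|\theta^*-\eta_0|^2+\pen_1(\theta^*)\le Cm,\qquad|v^*-V_0|^2+\pen_2(v^*)\le Ck,
\end{equation}
and $\|v^*-V_0\|_\infty\to0$.

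For a configuration put $h=\eta_0-\theta$ and $\ve=y-\eta_0$, so that $R=h+\ve$. Put $a=1/W$ and $a_0=1/V_0$. We have $\|u\|_\infty\le1/\Lambda$, so $v$ takes values in $[1/(4L),2L]$. An active cube either has level below $\ell(\theta)$ or is split by $\theta^1$. Hence
\begin{equation}\label{zsum}
\textstyle\sum_iz(x_i)=\sum_B\tau_B\le\pen_1(\theta).
\end{equation}

Let $\varphi(t)=t-1-\log t$. For $W,W'>0$ and real $X$,
\begin{equation}\label{ident}
\Big(\log W'+\frac X{W'}\Big)-\Big(\log W+\frac XW\Big)=\Big(\frac1{W'}-\frac1W\Big)(X-W')-\varphi\Big(\frac{W'}W\Big).
\end{equation}
Fix $c_0\le1/(8L)$ such that $\varphi(W'/W)\ge8c_0(W-W')^2$ for $W,W'\in[1/(4L),2L]$.

Two configurations are \emph{neighbours} if they have the same $\ell(\theta),\theta^0,\ell(v),v^0$, and each of their $J+2$ pairs of tree functions satisfies two conditions. First, the sets of split cubes differ in at most $J$ cubes. Second, the difference of the two functions vanishes outside one cube of level less than $J$, and is polynomial on each child of that cube. A configuration $\omega$ is \emph{stable} if $\Phi(\omega';y)\le\Phi(\omega;y)+\Lambda$ for every neighbour $\omega'$. Bounding posterior mass by mapping a discrete parameter to a better one is an idea used by Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS}.

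\begin{lemma}\label{l1}
Put $K=2\sum_Bt_B\Delta_B$ and $U=\diag(1/v)-\Omega$.
\begin{enumerate}
\item[(i)] The prior is well defined, and $0\preceq U\preceq C\diag(u)+K$. The posterior probability of $\omega$ is proportional to $e^{\Phi(\omega;y)}$. Given $\omega$ and $y$, the vector $\xi$ is normal with mean $\diag(v)UR$ and covariance $\diag(v)U\diag(v)$.
\item[(ii)] For every $y$, the unstable configurations have posterior mass at most $e^{-\Lambda/2}$.
\item[(iii)] If $A$ is large in terms of $c>0$, then for every function $f_0$ and $j=1,2$,
\[
\textstyle\sum_{f\in\cF}\exp\{-c|f-f_0|^2-c\,\pen_j(f)\}\le e^{2\Lambda}.
\]
\end{enumerate}
\end{lemma}

Part (iii) is used for finitely many values of $c$, each depending only on $L$.

The next lemma separates $T_B$ into a nonnegative energy and a noise term. Put
\[
\zeta_B=2\ip{\Delta_B\eta_0}{\ve}\,1\{|\Delta_B\eta_0|^2\le\tau/4\},\qquad E_B=|\Delta_BR|^2-|\Delta_B\ve|^2+\tau_B-\zeta_B.
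\]
For a cube $I$ of level at most $\ell$, let $\bar T_{\ell,I}=n_I^{-1}\sum_{B\in\cC_\ell,\,B\subseteq I}T_B$, and define $\bar E_{\ell,I}$ in the same way. Let $\bar u_{\ell,I}$ be the average of $u_\ell$ over the design points in $I$.

Let $\mathcal G$ be the class of functions $1_I\sum_{j=1}^4(g_j+t_j\eta_0)/W_j$, where $I$ is a cube, $g_j\in\PP$, $\sup_I|g_j|\le n$ and $|t_j|\le n$. Each $W_j$ is either $V_0$ or a member of $\PP$ with values in $[1/(4L),2L]$ on $I$.

\begin{lemma}\label{l2}
On an event $\mathcal E$ whose probability tends to one, the following hold for all cubes and all configurations.
\begin{enumerate}
\item[(i)] $\max_i\ve_i^2\le C\log n$, $|P_I\ve|^2\le\tau/16$ and $|\Delta_B\ve|^2\le\tau/16$.
\item[(ii)] $|\ip f\ve|+|\ip f{\ve^2-V_0}|\le\Lambda^{1/2}(|f|+1/n)$ for all $f\in\mathcal G$.
\item[(iii)] $0\le E_B\le2|\Delta_Bh|^2+2\tau_B$ and $|\bar T_{\ell,I}-\bar E_{\ell,I}|\le\Lambda(n_I\nu_\ell)^{-1/2}+b^2$.
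\item[(iv)] $|\sum_{B\subseteq I}\zeta_B+2\ip{Q\eta_0}\ve_I|\le\Lambda\delta\sqrt{n_I}$ if $I$ has level at most $\ell_*$.
\item[(v)] $|\ip{a_0h}\ve|\le c_0|h|^2+\pen_1(\theta)/4+C\Lambda$, and
\[
|\ip{1/v^*-1/v}{\ve^2-V_0}|\le c_0|v-v^*|^2+\pen_2(v)/4+C\Lambda.
\]
\end{enumerate}
\end{lemma}

Let $\mathcal W$ be the set of members of $\cF$ with values in $[1/(2L),2L]$. We regard $W=v+u$ as a member of $\mathcal W$ by setting $\ell(W)=\ell(v)$, $W^0=v^0$ and $W^1=v^1+u$ on the common refinement of the partitions. Let $p_{\theta,W}$ be $(2\pi)^{n/2}$ times the density of $N_n(\theta,\diag(W))$ at $y$. Call $\omega$ \emph{regular} if it is stable, $\ell(\theta)\le\ell_*$, $\ell(v)\le\ell_*$ and $|h|^2\le n$.

\begin{lemma}\label{l3}
On $\mathcal E$, for every $\mathcal S\subseteq\cF\times\mathcal W$,
\begin{equation}\label{reduce}
\sum_{\omega:(\theta,W)\in\mathcal S}e^{\Phi(\omega;y)}\le e^{2m}\sum_{(\theta,W)\in\mathcal S}p_{\theta,W}\,e^{2|h|^2/\Lambda-\frac34\pen_1(\theta)-\pen_2(W)}.
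\end{equation}
Moreover, the posterior mass of the regular configurations tends to one in probability.
\end{lemma}

The remaining three lemmas are deterministic statements on $\mathcal E$. Put
\[
e_\ell=b^2+\max_{B\in\cC_\ell}E_B/n_B,\qquad o_\ell=(e_\ell-\Lambda^4/\nu_\ell)_++b^2+n^{-10}.
\]

\begin{lemma}\label{l4}
Let $\omega$ be stable and $\ell<J$.
\begin{enumerate}
\item[(i)] On each cell $I$ of $u_\ell$, we have $u_\ell\le4(\bar E_{\ell,I}+b^2)\le4e_\ell$.
\item[(ii)] If $I$ is split by $u_\ell$, then $2\Lambda^3n_I\nu_\ell e_\ell^2\ge\nu_\ell^{2\kappa}$.
\item[(iii)] If $I\in\cC_j$, $j\le\ell$ and $\nu\ge\nu_j$, then
\[
(\nu_j/\nu)^\kappa|\bar u_{\ell,I}-\bar E_{\ell,I}|\le C\big(\Lambda^{-5/4}\nu^{-1/2}+\Lambda^7e_\ell\nu_\ell^{-\kappa}+o_\ell\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l5}
Let $\omega$ be regular. Then none of its tree functions splits a cube of level $\ell_*$ or more. Also $\|h\|_\infty\le\Lambda^3\delta$, $\|W-V_0\|_\infty\le\Lambda^3\delta$, and
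\[
\|P_\ell R\|_\infty\le\Lambda^{3/2}\big(\nu_\ell^{-1/2}+\Lambda^5\delta^{1+\kappa}\big)\qquad(\ell\le\ell_*).
\]
\end{lemma}

The error that the unknown mean causes in the likelihood equation for $v$ is
\[
G=R^2-\ve^2+z-u.
\]
Let $\bar G_I$ be its average over the design points in $I$.

\begin{lemma}\label{l6}
Let $\omega$ be regular. Then $\|u\|_\infty+\|z\|_\infty\lessapprox\delta^2$. If $I\in\cC_j$, $j\le\ell_*$ and $\nu\ge\nu_j$, then
\begin{gather}
(\nu_j/\nu)^\kappa\,\delta\nu_j^{-1/2}\le\delta^{2\kappa}\nu^{-1/2}+\beta,\label{aux}\\
(\nu_j/\nu)^\kappa\,|\bar G_I|\le\Lambda^{-1}\nu^{-1/2}+\Lambda^{C_0}\beta.\label{weak}
\end{gather}
\end{lemma}

\subsection{Proof for Theorem \ref{main}: the mean}

We first work with the empirical norm. A union bound over the variance functions would cost $k$, which may be much larger than $m$. We avoid it by conditioning on $\mathcal H=\sigma(|\ve_1|,\dots,|\ve_n|)$, given which the signs of the $\ve_i$ are independent and uniform. This use of symmetry is classical for least squares with estimated weights \cite{Ka}. Note that $p_{\eta_0,W}$ is $\mathcal H$-measurable and that
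\[
p_{\theta,W}=p_{\eta_0,W}\exp\{-\ip{ah}\ve-\tfrac12\ip a{h^2}\}.
\]
Put $\mathcal Z=\sum_{W\in\mathcal W}e^{-\pen_2(W)}p_{\eta_0,W}$.

For the denominator of the posterior, keep only the configurations with $\theta=\theta^*$ and $u=0$. By \eqref{star}, \eqref{zsum} and Jensen's inequality,
\[
\sum_\omega e^{\Phi(\omega;y)}\ge\mathcal Z\exp\{-Cm-\ip{\bar a(\eta_0-\theta^*)}\ve\},
\]
where $\bar a\le2L$ is an $\mathcal H$-measurable average of the functions $1/W$. The inner product has second moment at most $Cm$. So the denominator exceeds $\mathcal Ze^{-Cm}$ with probability tending to one.

For the numerator, apply \eqref{reduce} to
\[
\mathcal S=\{|h|^2+\pen_1(\theta)>M'm,\ \|W-V_0\|_\infty\le1/\log n\}.
\]
By Lemma \ref{l2}(v) and $a\ge1/(2L)$, on $\mathcal E$ the right side of \eqref{reduce} is at most
\[
e^{3m}\sum_{\mathcal S}e^{-\pen_2(W)}p_{\eta_0,W}\exp\Big\{-\frac{|h|^2}{10L}-\frac{\pen_1(\theta)}2-\ip{(a-a_0)h}\ve\Big\}.
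\]
On the $\mathcal H$-measurable event $\{\max_i\ve_i^2\le C\log n\}$, the inequality $\cosh t\le e^{t^2/2}$ gives
\[
E_0\big(e^{-\ip{(a-a_0)h}\ve}\mid\mathcal H\big)\le e^{C|h|^2/\log n}\qquad\text{for }(\theta,W)\in\mathcal S.
\]
By Lemma \ref{l1}(iii), the conditional expectation of our bound on the numerator is then at most $\mathcal Ze^{4m-cM'm}$. Take $M'$ large and apply Markov's inequality. The posterior mass of $\mathcal S$ tends to zero in probability. By Lemmas \ref{l3} and \ref{l5}, the posterior therefore concentrates on regular configurations with
\begin{equation}\label{hm}
|h|^2+\pen_1(\theta)\le M'm.
\end{equation}

It remains to bound $\xi$ for such configurations. Lemmas \ref{l4}(i) and \ref{l2}(iii), with \eqref{zsum} and \eqref{hm}, give
\[
\sum_iu(x_i)\le4\sum_BE_B+4Jnb^2\le Cm.
\]
Since each $A_B$ has zero diagonal, $\mathrm{tr}\,U=\sum_i(u/(vW))(x_i)\le Cm$. By Lemmas \ref{l1}(i) and \ref{l2}(i), $\|U\|_{op}\le C/\Lambda$ and
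\[
\ve^\top U\ve\le C\log n\sum_iu(x_i)+\tau\sum_Bt_B\le Cm\log n.
\]
Hence $|UR|^2\le2\|U\|_{op}^2|h|^2+2\|U\|_{op}\,\ve^\top U\ve\le m$. Given $\omega$ and $y$, the Gaussian vector $\xi$ thus has squared mean and total variance at most $Cm$, and its covariance has bounded operator norm. By Chebyshev's inequality, $|\xi|^2\le Cm$ with conditional probability $1-O(1/m)$. Together with \eqref{hm}, this gives $|\eta-\eta_0|^2\le Cm$.

\subsection{Proof for Theorem \ref{main}: the variance}

Work on $\mathcal E$ and let $\omega$ be regular. Replacing $v$ by $v^*$ gives a configuration $\omega^*$ with $W^*=v^*+u$. Put
\[
g=v-v^*,\qquad w=\frac1{W^*}-\frac1W=\frac g{WW^*},\qquad w^0=\frac1{v^*}-\frac1v=\frac g{vv^*}.
\]
The second line of \eqref{Phi} does not involve $v$. So by \eqref{ident} and \eqref{star},
\begin{equation}\label{comp}
\begin{split}
2\{\Phi(\omega;y)-\Phi(\omega^*;y)\}\le{}&\ip w{\ve^2-V_0+G}+C|g|\sqrt k\\
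&-8c_0|g|^2-2\pen_2(v)+Ck.
\end{split}
\end{equation}

\emph{Replacing $w$ by $w^0$.} Let $I\in\cC_{\ell_*}$. By Lemma \ref{l5}, the functions $\theta$, $v$, $v^*$ and $u$ are polynomial on $I$. Let $f$ be either $(w-w^0)1_I$ or $(w^0-w^0(x))1_I$ for some $x\in I$. Then $f$ and $fh$ belong to $\mathcal G$. Since $G=2h\ve+h^2+z-u$, Lemmas \ref{l2}(ii), \ref{l5} and \ref{l6} give
\begin{equation}\label{loc}
|\ip fG|\lessapprox\delta|f|+1/n.
\end{equation}
Also $|w-w^0|_I\le C\|u\|_\infty|g|_I\lessapprox\delta^2|g|_I$. Apply \eqref{loc} and Lemma \ref{l2}(ii) on each of the $n\delta^2$ cubes of level $\ell_*$, and sum by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{second}
|\ip{w-w^0}{\ve^2-V_0+G}|\lessapprox\delta^3\sqrt n\,|g|+\delta^2.
\end{equation}

\emph{The term $\ip{w^0}G$.} Take the common refinement of $\cC_{\ell(v)}$, $\cC_{\ell(v^*)}$ and the partition of $v^1$. It has at most $S=\{\pen_2(v)+\pen_2(v^*)\}/D$ cells, all of level at most $\ell_*$. Fix a cell $I$, of level $\ell$, and put $\nu=\nu_\ell$.

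For $\ell\le j\le\ell_*$, let $w_j$ be the step function on $I$ that equals, on each cube of level $j$, the value of $w^0$ at its centre. Put $\Gamma=Cr^2D\nu^{-1/2}|g|_I$. By \eqref{poly}, and because $2^{\ell-j}=(\nu_j/\nu)^{1/d}$ and $\kappa\le1/d$,
\[
\sup_I|w^0|\le\Gamma,\qquad\sup_I|w^0-w_j|\le\Gamma(\nu_j/\nu)^\kappa.
\]
Write
\[
w^0=w_\ell+\sum_{\ell<j\le\ell_*}(w_j-w_{j-1})+(w^0-w_{\ell_*}).
\]
Bound the inner product of each step function with $G$ by \eqref{weak}. For the last term use \eqref{loc}, followed by \eqref{aux} with $j=\ell_*$. Apart from the terms $1/n$ in \eqref{loc}, whose total contribution over all cells is at most one, we obtain
\[
|\ip{w^0}G_I|\le CJ\Gamma\nu\big(\Lambda^{-1}\nu^{-1/2}+\Lambda^{C_0}\beta\big)\le|g|_I\big(1+\Lambda^{C_0+1}\beta\sqrt\nu\big).
\]
Summing over the cells gives
\begin{equation}\label{third}
|\ip{w^0}G|\le|g|\big(\sqrt S+\Lambda^{C_0}\beta\sqrt n\big)+1.
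\end{equation}

\emph{Conclusion.} Insert \eqref{second}, \eqref{third} and Lemma \ref{l2}(v) in \eqref{comp}, and note that $\delta^3\le\beta$. Since $D\to\infty$, Young's inequality gives
\[
\Phi(\omega;y)-\Phi(\omega^*;y)\le-2c_0|g|^2-\pen_2(v)/2+Ck+n\Lambda^{C_0}\beta^2.
\]
We have $\delta\le C\max\{\rho_n(\alpha),\rho_n(\gamma),n^{-1/4}\}$. Also $b^2\le\Lambda^{41d}n^{-2\alpha/d}$ if $\alpha\le d$, and $b^2\le1/n$ otherwise. So the last two terms are at most $Cn\bar\rho_n^2$ for a suitable $q=q(d)$.

Fix $\theta,u_0,\dots,u_{J-1}$, sum over $v$, and use Lemma \ref{l1}(iii). The regular configurations with $|g|^2>M'n\bar\rho_n^2$ have total weight at most
\[
e^{\Phi(\omega^*;y)}\exp\{(C-c_0M')n\bar\rho_n^2\}.
\]
Different choices of $\theta,u_0,\dots,u_{J-1}$ give different $\omega^*$. Hence, for large $M'$, the posterior mass of all these configurations tends to zero. By Lemma \ref{l3} and \eqref{star}, the theorem follows for the empirical norm.

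Finally, \eqref{design} makes the empirical norm and the $L_2$ norm equivalent on $S_J$, and also on functions of the form of $\xi$. By \eqref{jackson}, $\eta_0$ and $V_0$ lie within uniform distances $\rho_n(\alpha)$ and $\rho_n(\gamma)$ of $S_J$. This gives the theorem in $L_2[0,1]^d$.\qed

\subsection{Proof for the corollaries}

We have $\rho_n(\alpha)^{2+2\kappa}\le n^{-2\alpha/d}$ when $\alpha\le\kappa d/2$, and $\rho_n(\alpha)^{2+2\kappa}\le n^{-1/2}$ when $\alpha\ge d/(2+4\kappa)$. For $d\le2$ both thresholds equal $d/4$. For $d\ge3$ they are $1/2$ and $d^2/(2d+4)$. Since $n^{-1/2}(\log n)^q=o(\rho_n(\gamma))$, Corollary \ref{c1} follows.

For variances in $[1/(4L),2L]$, the squared Hellinger distance between $N(\eta,V)$ and $N(\eta_0,V_0)$ is at most $C\{(\eta-\eta_0)^2+(V-V_0)^2\}$. Since $\bar\rho_n\le C\rho_n(\alpha\wedge\gamma)$, Corollary \ref{c2} follows.

For each integer $j\ge2$, apply the theorem with $H=L=j$, and call the resulting constant $M(j)$. Choose a strictly increasing sequence $n_j$ such that, for $n\ge n_j$, we have $M_n\ge M(j)$ and the expected posterior mass in the theorem is uniformly at most $1/j$. Put $L_n=\max\{j:n_j\le n\}$. The classes increase with $H$ and $L$, so Corollary \ref{c3} follows.\qed

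\section{Discussion}

One posterior can adapt to the mean and to the variance separately, including in the range where residuals from an optimal fit of the mean are not accurate enough. When bounds on the variance are known, no logarithm is needed for adaptation in the Hellinger distance. Without such bounds, any diverging factor suffices.

The result falls short of exact minimaxity for the variance in three places. First, the term $n^{-2\alpha/d}$ carries a power of $\log n$, which we have not tried to minimize. Second, for $d\ge3$ and $1/2<\alpha<d^2/(2d+4)$, the term $\rho_n(\alpha)^{2+2/d}$ dominates when $\gamma$ is large. It arises because the step functions $u_\ell$ match local averages of the residual energy but not its higher moments. Third, for random covariates and a very rough mean, estimators can improve on $n^{-2\alpha/d}$ by using unusually close pairs of points \cite{SGWH}. Our prior does not use such pairs.

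The prior is explicit, but it was designed for the proof and not for computation. It makes the mean and the variance dependent. We do not know whether the independent priors of \cite{Hu} can be modified to attain the same rates.

\section{Appendix A. The design condition and proof of Lemma \ref{l1}}

Let $I\in\cC_\ell$ and $g\in\PP$. The Legendre expansion gives $\sup_Ig^2\le D^2N_\ell\int_Ig^2$. On the regular grid, Markov's inequality then shows that the Riemann sum $|g|_I^2$ approximates $n\int_Ig^2$ with relative error at most $Cr^2D^2\nu_\ell^{-1/d}=o(1)$.

For an i.i.d.\ design, take a basis of $\PP$ that is orthonormal for $n\int_I$. By Bernstein's inequality, with probability tending to one, every entry of every such empirical Gram matrix is within $CD^2(\log n/\nu_\ell)^{1/2}=o(1/D)$ of its mean. The mean matrices have eigenvalues between the bounds on the density. This proves \eqref{design} in both cases, for a suitable $H$.

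(i) By \eqref{poly}, $(P_\ell)_{ii}\le CD^2/\nu_\ell$. The matrix $(Q_{ik}^2)$ is block diagonal over $\cC_J$. Its difference from the identity has absolute row sums at most $3\max_i(P_J)_{ii}\le1/2$. So $\mu_B$ exists and is supported in $B$, and for $B\in\cC_\ell$,
\begin{equation}\label{MB}
\max_i|\mu_{B,i}|\le CD^2/\nu_\ell,\qquad\pm M_B\preceq CD^2\nu_\ell^{-1}\diag(1_B).
\end{equation}
Therefore $\pm\sum_Bt_BM_B\preceq CD^2\Lambda^{-5}\diag(u)$. Since
\[
U=\diag\big(u/(vW)\big)+K-2\sum_Bt_BM_B,
\]
we get $0\preceq U\preceq C\diag(u)+K$. In particular $\|U\|_{op}\le C/\Lambda$, so that $0\prec\Omega\preceq\diag(1/v)$ and the prior is well defined. Given $\omega$, we have $y\sim N_n(\theta,\Omega^{-1})$. Bayes' formula and Gaussian conditioning give the other claims.

(ii) If $g\in\PP$ is bounded by $4n$ on a cube, then its monomial coefficients are bounded by $n^{Cr}$. So there are at most $\exp(CD\log^2n)$ such polynomials with coefficients in $n^{-10}\mathbb Z$. There are at most $n$ cubes. Hence a configuration has at most $\exp(CD\log^3n)\le e^{\Lambda/2}$ neighbours. Send each unstable configuration to a neighbour whose posterior mass is more than $e^\Lambda$ times larger. Being neighbours is a symmetric relation, so each configuration has at most $e^{\Lambda/2}$ preimages. Summing gives the claim.

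(iii) For fixed $\ell(f)=\ell$ and $f^1$, the sum of $e^{-c|f-f_0|^2}$ over $f^0$ is at most $(1+\sqrt{\pi/c})^{DN_\ell}$. By the count in (ii), there are at most $e^{\Lambda(s+1)}$ choices of $f^1$ with $s$ split cubes. Take $cA\ge1+\log(1+\sqrt{\pi/c})$, and sum over $\ell$ and $s$.\qed

\section{Appendix B. Proof of Lemma \ref{l2}}

We use Gaussian tail bounds and the following consequence of the Hanson--Wright inequality \cite{RV}. For a fixed matrix $F$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\[
|\ve^\top F\ve-E_0\ve^\top F\ve|\le C'L(\|F\|_{HS}\sqrt x+\|F\|_{op}\,x),
\]
where $C'$ is absolute.

(i) There are at most $2n$ projections, each of rank at most $2^dD$, and $D\ge\log n$. So a union bound applies when $A$ is large in terms of $d$ and $L$.

(ii) The class $\mathcal G$ has a uniform $n^{-3}$-net of size $\exp(CD\log n)$. On the net, both inner products are at most $CD\log n\,|f|$ in absolute value, with probability tending to one. Part (i) controls the approximation error.

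(iii) By (i), $|\zeta_B|\le\tau/4$. If $B$ is active, then $E_B\ge\tau-\tau/16-\tau/4>0$, and the upper bound follows from $2\ip{\Delta_Bh}\ve\le|\Delta_Bh|^2+\tau/16$. If $B$ is not active, then $\Delta_Bh=\Delta_B\eta_0$. When $|\Delta_B\eta_0|^2\le\tau/4$, we have $E_B=|\Delta_Bh|^2$. Otherwise $2|\ip{\Delta_Bh}\ve|\le|\Delta_Bh|^2$ by (i), and so $0\le E_B\le2|\Delta_Bh|^2$.

Since $Q\theta=0$, the difference
\[
T_B-E_B=\ve^\top A_B\ve+\zeta_B-2\eta_0^\top M_B\ve-\eta_0^\top M_B\eta_0
\]
does not depend on the configuration. The first term is centred because $A_B$ has zero diagonal. Sum over the at most $Cn_I/\nu_\ell$ cubes of level $\ell$ in $I$. By \eqref{MB}, the squared Hilbert--Schmidt norm of the quadratic part and the variance of the linear part are at most $CDn_I/\nu_\ell$. The deterministic part is at most $n_Ib^2$ in absolute value. A union bound over $(\ell,I)$ proves the claim.

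(iv) The sum is centred and normal. Treat the levels below $\ell_*$ and the others separately. By \eqref{jackson}, its variance is at most
\[
C\tau n_I/\nu_{\ell_*}+C|\eta_0-P_{\ell_*}\eta_0|_I^2\le C\tau n_I\delta^2.
\]
A union bound over $I$ applies.

(v) Let $X$ be either inner product, and let $f$ be $h$ or $v-v^*$ accordingly. For a small $t>0$ depending only on $L$, we have $E_0e^{\pm tX}\le e^{tc_0|f|^2/2}$. So the bound fails for a given $\theta$ or $v$ with probability at most $2\exp(-tc_0|f|^2/2-t\,\pen_j/4-tC\Lambda)$. Sum these probabilities by Lemma \ref{l1}(iii).\qed

\section{Appendix C. Proof of Lemma \ref{l3}}

A cell $I$ on which $u_\ell=t>0$ contributes $\lambda_\ell n_I(t\bar T_{\ell,I}-t^2/2)$ to the second line of \eqref{Phi}. By Lemma \ref{l2}(iii) and $\lambda_\ell t\le1/\Lambda$, this is at most
\[
\Lambda^{-1}n_I(\bar E_{\ell,I}+b^2)+\lambda_\ell\Lambda^2/(2\nu_\ell).
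\]
By \eqref{zsum}, the whole line is therefore at most $2\Lambda^{-1}\{|h|^2+\pen_1(\theta)\}+m+\pen_3(u)/2$. Deleting $z$ from the first line can only increase $\Phi$.

Put $s=\sum_\ell s(u_\ell)$. Then $\pen_2(W)\le\pen_2(v)+\Lambda^4s$. Given $W\in\mathcal W$ and the $u_\ell$, there are at most $2^s$ choices of $v\in\cF$. Finally,
\[
\sum_{u_0,\dots,u_{J-1}}2^se^{\Lambda^4s-\pen_3(u)/2}\le\Big\{(1+n^{10}e^{-\Lambda^5/2})^n\sum_{j\ge0}\big(2ne^{\Lambda^4-\Lambda^{12}/2}\big)^j\Big\}^J\le2^J\le e^m.
\]
This proves \eqref{reduce}.

For the second claim we use a square-root likelihood bound, as in \cite{BC}. Put $p_0=p_{\eta_0,V_0}$, $\mathsf d^2=|h|^2+|W-V_0|^2$ and $\pen=\pen_1(\theta)+\pen_2(W)$. The formula for the affinity of two normal laws gives $E_0(p_{\theta,W}/p_0)^{1/2}\le e^{-c\mathsf d^2}$. By Lemma \ref{l1}(iii), the sum
\[
\sum_{\cF\times\mathcal W}(p_{\theta,W}/p_0)^{1/2}e^{c\mathsf d^2/2-\pen/8}
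\]
has mean at most $e^{4\Lambda}$. So, with probability tending to one,
\[
p_{\theta,W}\le p_0\exp(10\Lambda-c\mathsf d^2+\pen/4)\qquad\text{for all }(\theta,W).
\]
By \eqref{star}, \eqref{zsum} and Chebyshev's inequality, the configuration $(\theta^*,v^*,0,\dots,0)$ has weight at least $p_0e^{-C(m+k)}$ with probability tending to one. By \eqref{reduce} and Lemma \ref{l1}(iii), the posterior thus concentrates on $\{\mathsf d^2+\pen\le M'(m+k)\}$ for large $M'$. On this set $|h|^2\le n$. Also $\ell(\theta),\ell(v)\le\ell_*$, because $m+k\le2N_{\ell_*}$ and $\tau\to\infty$. Lemma \ref{l1}(ii) completes the proof.\qed

\section{Appendix D. Proof of Lemma \ref{l4}}

Whenever we change $u_\ell$ on a cube, we make the opposite change to $v^1$. This leaves $W$, and hence the first line of \eqref{Phi}, unchanged. It raises $\pen_2$ by at most $J\Lambda^4$. All the configurations obtained below are neighbours of $\omega$.

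(i) Suppose that $u_\ell=t>0$ on the cell $I$, and compare with the value $0$. Stability gives $\lambda_\ell n_I(t\bar T_{\ell,I}-t^2/2)\ge\Lambda^5/2$. Hence $t\le2\bar T_{\ell,I}$ and $\bar T_{\ell,I}\ge\Lambda^5(n_I\nu_\ell)^{-1/2}$. By Lemma \ref{l2}(iii), $\bar T_{\ell,I}\le2(\bar E_{\ell,I}+b^2)$.

(ii) Passing to a smaller split cube, we may assume that all children $I'$ of $I$ are cells. Merge them, and give $I$ the value $0$. Stability and Lemma \ref{l2}(iii) give
\[
\Lambda^{-8}\nu_\ell^{2\kappa}-J\Lambda^4-\Lambda\le\frac{\lambda_\ell}2\sum_{I'}n_{I'}\bar T_{\ell,I'}^2\le\lambda_\ell n_Ie_\ell^2+1,
\]
which implies the claim.

(iii) For $\nu\ge\nu'>0$ and $p,\mu>0$, $e\ge0$, we have
\begin{equation}\label{interp}
(\nu'/\nu)^\kappa\min\{p\mu^{\kappa-1/2}\nu'^{-1/2},e\}\le p\nu^{-1/2}+e\mu^{-\kappa}.
\end{equation}
Indeed, $\min\{x,e\}\le x^{2\kappa}e^{1-2\kappa}$, so the left side is at most $(p\nu^{-1/2})^{2\kappa}(e\mu^{-\kappa})^{1-2\kappa}$.

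Suppose first that $I$ is contained in a cell. Make $I$ a cell, and give it the admissible value nearest to $\bar E_{\ell,I}$. Since $\bar E_{\ell,I}\ge0$, this value is within $o_\ell$ of $\bar E_{\ell,I}$. If the total penalty rises by at most $x-\Lambda$, then stability and Lemma \ref{l2}(iii) give
\begin{equation}\label{foc}
|\bar u_{\ell,I}-\bar E_{\ell,I}|\le3o_\ell+2\Lambda(n_I\nu_\ell)^{-1/2}+\{2x/(\lambda_\ell n_I)\}^{1/2}.
\end{equation}
We may take $x=CJ\Lambda^{-8}\nu_\ell^{2\kappa}$. The right side is then at most $3o_\ell+C\Lambda^{-5/4}\nu_\ell^{\kappa-1/2}\nu_j^{-1/2}$. By (i), the left side is also at most $4e_\ell$. Now apply \eqref{interp} with $\mu=\nu_\ell$ and $p=\Lambda^{-5/4}$.

Otherwise $I$ is split, and it is a union of cells $I'$ whose parents are split. For an existing cell, \eqref{foc} holds with $x=2\Lambda^5$. By (ii), $(n_{I'}\nu_\ell)^{-1/2}\le C\Lambda^{3/2}e_\ell\nu_\ell^{-\kappa}$. Hence
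\[
|\bar u_{\ell,I'}-\bar E_{\ell,I'}|\le3o_\ell+C\Lambda^7e_\ell\nu_\ell^{-\kappa}.
\]
Average over $I'$.\qed

\section{Appendix E. Proof of Lemma \ref{l5}}

\emph{Step 1: changing the mean.} Since $|h|^2\le n$, \eqref{poly} gives $\|\theta\|_\infty\le C\sqrt n$. So the uniform bound in the definition of $\cF$ does not obstruct the changes below. Let $g$ vanish outside a cube of level less than $J$ and be polynomial on its children. Replacing $\theta$ by $\theta+g$ changes the active status of at most $J$ cubes. Since $Qg=0$, the first two lines of \eqref{Phi} change by
\begin{equation}\label{change}
\ip g{aR-KR}-\tfrac12\ip g{ag-Kg}+O(\tau J).
\end{equation}
Take $g$ polynomial on a single cube $I$, with $|g|=\Lambda\sqrt J$. Rounding its coefficients to $n^{-10}\mathbb Z$ changes \eqref{change} by $o(1)$, and the penalty rises by at most $J\Lambda^2$. So stability gives
\begin{equation}\label{score}
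|P_I(aR-KR)|\le C\Lambda\sqrt J\le\Lambda^{5/4}\qquad\text{for every cube }I.
\end{equation}

\emph{Step 2: there are no fine splits.} Let $j<J$ be the maximum of $\ell_*$ and the levels of all split cubes. Then $\theta$, $v$ and all the $u_\ell$ are polynomial on the cubes of level $j+1$. We show that no cube of level $j$ is split.

Suppose that $I\in\cC_j$ is split by $u_\ell$. Then $\ell>j$, so no cube of level $\ell$ is active. Lemma \ref{l2}(iii) and \eqref{jackson} give $e_\ell\le C\delta^2$. Hence $n_I\nu_\ell e_\ell^2\le C$, contrary to Lemma \ref{l4}(ii).

Next put $X=\max_{I\in\cC_{j+1}}|h|_I$, and let $I\in\cC_{j+1}$. By \eqref{jackson}, $|h-P_Ih|_I\le C$. For $B\supsetneq I$, \eqref{poly} gives $|\Delta_Bh|_I\le CDX$. Only such $B$ contribute to $P_IKR$, so
\[
|P_IKR|\le2J\Lambda^{-1}(CDX+\sqrt\tau).
\]
Test \eqref{score} against the unit vector in the direction of $P_Ih$. Using Lemma \ref{l2}(ii) and $a\ge1/(2L)$, we get $X\le C\Lambda^{5/4}+CJDX/\Lambda$. Therefore
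\begin{equation}\label{hloc}
|h|_I\le C\Lambda^{5/4},\qquad|P_IKR|\le\Lambda^{1/2}\qquad(I\in\cC_{j+1}).
\end{equation}
By \eqref{poly} and \eqref{jackson}, $\|h\|_\infty\le\Lambda^3\delta\le1$.

Suppose that $I\in\cC_j$ is split by $\theta^1$. Merge its children. By \eqref{jackson}, we can choose the new polynomial so that the change $g$ in $\theta$ satisfies $|h-g|_I\le C$. Write $R=g+(h-g)+\ve$ in the term $\ip g{aR}$ of \eqref{change}, and use \eqref{hloc} and Lemma \ref{l2}(ii). Then $\Phi$ increases by at least
\[
\Lambda^2+|g|^2/(4L)-C\Lambda^{1/2}|g|-C\tau J\ge\Lambda^2-C\Lambda.
\]
This contradicts stability.

Now let $I\in\cC_j$ be arbitrary. As $u$ is constant on $I$, we can make $I$ a cell of $v^1$ and choose its polynomial so that the new function $W'$ satisfies $\sup_I|W'-V_0|\le C\delta$. In particular $|W'-V_0|_I\le C$. By \eqref{hloc}, $|2h\ve+h^2+z|_I\le\Lambda^{3/2}$. Compare both $W$ and $W'$ with $V_0$ through \eqref{ident}, and apply Lemma \ref{l2}(ii) on the children of $I$. The first line of \eqref{Phi} increases by at least
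\[
c_0|W-V_0|_I^2-C\Lambda^3.
\]
If $I$ was split by $v^1$, the penalty falls by $\Lambda^4$, which contradicts stability. Thus no cube of level $j$ is split, and $j=\ell_*$.

The last change raises the penalty by at most $J\Lambda^4$. So stability also gives $|W-V_0|_I^2\le\Lambda^5$ for $I\in\cC_{\ell_*}$. By \eqref{poly} and \eqref{jackson}, $\|W-V_0\|_\infty\le\Lambda^3\delta$.

\emph{Step 3: low frequencies.} Put $\chi_\ell=\nu_\ell^{-1/2}+\Lambda^5\delta^{1+\kappa}$, which increases with $\ell$, and put
\[
Y=\max_{\ell\le\ell_*}\|P_\ell R\|_\infty/\chi_\ell,\qquad Y'=\Lambda^{5/4}+JY/\Lambda.
\]
Then $\|P_\ell KR\|_\infty\le4JY\chi_\ell/\Lambda$. Step 2 and Lemma \ref{l2}(ii) give $|P_{I'}((a-a_0)R)|\le\Lambda^5\delta$ for $I'\in\cC_{\ell_*}$. A cube of level $\ell$ contains $\nu_\ell\delta^2$ such cubes. So \eqref{score} yields
\begin{equation}\label{a0R}
|P_I(a_0R)|\le C\sqrt{\nu_\ell}\,\chi_\ell Y'\qquad(I\in\cC_\ell,\ \ell\le\ell_*).
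\end{equation}

It remains to remove the weight $a_0$. Let $V_j$ be the step function that equals $V_0$ at the centre of each cube of level $j$. Then $\|V_j-V_0\|_\infty\le C\psi_j$, where $\psi_j=N_j^{-(\sigma\wedge1)/d}$. Since $\sigma\le d/2$, the sequence $\psi_j\nu_j^{-1/2}$ is nondecreasing. Also $N_{\ell_*}^{-1}\le\delta^2$, so that $\psi_{\ell_*}\le\delta^\kappa$. Hence $\psi_j\chi_j\le2\chi_\ell$ for all $j,\ell\le\ell_*$.

Let $g$ be a unit vector in the range of $P_I$, where $I\in\cC_\ell$ and $\ell\le\ell_*$. Then
\[
\ip gR=\ip{gV_\ell}{a_0R}+\sum_{\ell<j\le\ell_*}\ip{g(V_j-V_{j-1})}{a_0R}+\ip{g(1-V_{\ell_*}/V_0)}R.
\]
The function $g(V_j-V_{j-1})$ lies in $S_j$, is supported in $I$, and has norm at most $C\psi_j$. By \eqref{a0R}, every term but the last is therefore at most $C\sqrt{\nu_\ell}\chi_\ell Y'$. For the last term, apply \eqref{hloc} and Lemma \ref{l2}(ii) on each cube of level $\ell_*$ in $I$. It is at most
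\[
C\Lambda^{5/4}\psi_{\ell_*}\delta\sqrt{\nu_\ell}+1\le C\sqrt{\nu_\ell}\,\chi_\ell Y'.
\]
Now \eqref{poly} gives $Y\le CDJ(\Lambda^{5/4}+JY/\Lambda)$, and so $Y\le\Lambda^{3/2}$.\qed

\section{Appendix F. Proof of Lemma \ref{l6}}

For $\ell<\ell_*$, Lemmas \ref{l2} and \ref{l5} give
\[
e_\ell\le C\Lambda^3/\nu_\ell+C\Lambda^{13}\delta^{2+2\kappa}+b^2.
\]
For $\ell\ge\ell_*$ no cube is active, so $e_\ell\le CN_\ell^{-2\alpha/d}+b^2$, and here $N_\ell^{-2\alpha/d}\le\delta^2\le1/\nu_\ell$. The function $N^{-2\alpha/d}(N/n)^\kappa$ is monotone in $N$. On $[N_{\ell_*},n]$ it is therefore at most $\delta^{2+2\kappa}+n^{-2\alpha/d}$. Thus, for all $\ell<J$,
\begin{equation}\label{ebounds}
e_\ell\lessapprox\delta^2,\qquad o_\ell\lessapprox\beta,\qquad e_\ell\nu_\ell^{-\kappa}\lessapprox\beta.
\end{equation}
The bound on $u$ follows from Lemma \ref{l4}(i). Active cubes have level below $\ell_*$, so $\|z\|_\infty\le C\tau\delta^2$. Inequality \eqref{aux} follows from \eqref{interp} with $\mu=\delta^{-2}$, $p=\delta^{2\kappa}$ and $e=\delta^2$.

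For $I\in\cC_j$ we have the orthogonal decomposition
\[
\diag(1_I)=P_I+\sum_{B\subseteq I}\Delta_B+1_IQ.
\]
Applying it to $R$ and to $\ve$ gives the identity
\begin{align*}
n_I\bar G_I={}&n_I\sum_{j\le\ell<J}(\bar E_{\ell,I}-\bar u_{\ell,I})+\Big\{\sum_{B\subseteq I}\zeta_B+2\ip{Q\eta_0}\ve_I\Big\}+|Q\eta_0|_I^2\\
&+|P_IR|^2-|P_I\ve|^2+\sum_{B\supsetneq I}\frac{n_I\tau_B}{n_B}-\sum_{\ell<j}\sum_{x_i\in I}u_\ell(x_i).
\end{align*}
The last two sums are at most $J\tau$ and $C\Lambda^4$. By Lemmas \ref{l2} and \ref{l5}, and since $\delta\sqrt{\nu_j}\ge1$, all the terms after the first sum are together $\lessapprox n_I(\delta\nu_j^{-1/2}+\beta)$ in absolute value. Apply \eqref{aux} to them. Apply Lemma \ref{l4}(iii) and \eqref{ebounds} to the first sum. We obtain
\[
(\nu_j/\nu)^\kappa|\bar G_I|\le\big(CJ\Lambda^{-5/4}+\Lambda^{C_0}\delta^{2\kappa}\big)\nu^{-1/2}+\Lambda^{C_0}\beta.
\]
Since $\delta$ decreases polynomially in $n$, this gives \eqref{weak}.\qed

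\end{document}
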